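# Leveraging Nearest Neighbors for the Consistent Estimation of Posteriors in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbor rule can be inconsistent in infinite dimension. We ask whether it can be repaired by keeping its neighbors and learning their votes, as the boosting algorithm UNN does. The answer depends on how the votes are regularized. First, minimizing the surrogate risk of $m$ examples over a suitable $\ell_q$ ball gives strongly consistent posteriors in *every* separable metric space, provided $m^{1/q}\ll k\ll m$. Second, for every $q\in[1,\infty]$ this condition is necessary, already on compact subsets of Hilbert space. Thus capping the votes works on the whole of Stone's range of $k$, a ridge constraint needs $k\gg\sqrt m$, and an $\ell_1$ constraint is never universally consistent. Third, no stopping rule makes greedy UNN universally consistent, even one that knows the distribution.

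## 1 Introduction

A leveraged nearest neighbor rule gives each example a real vote, and scores an observation by adding the votes of its $k$ nearest neighbors. The algorithm UNN fits these votes by boosting [2]. D'Ambrosio, Nock, Bel Haj Ali, Nielsen and Barlaud [1] use the scores to estimate posteriors. They observe little overfitting, and attribute this in part to the neighborhoods staying fixed during learning.

These neighborhoods can be misleading. In $\mathbb R^d$, the $k$-NN rule is universally consistent when $k\to\infty$ and $k/m\to0$ [4]. In Hilbert space it is not. Work of Preiss [5] and of Cérou and Guyader [6], recently completed by Pestov [7], shows that it is universally consistent in a complete separable metric space exactly when the space is sigma-finite dimensional in Nagata's sense. The rules OptiNet [8] and Proto-NN [9] are consistent in all separable metric spaces, but they replace the $k$ nearest neighbors by a Voronoi partition. The hybrid of [9] that reintroduces $k$-NN voting loses universal consistency.

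This suggests a question: *can leveraging alone remove the dimension restriction on $k$-NN?* To our knowledge, neither this literature nor that on UNN and its variants [1–3] considers it. We answer it for every $\ell_q$ constraint on the votes. A radius that gives consistency in all separable metric spaces exists if and only if

$$k/m\to0\qquad\text{and}\qquad \kappa\doteq k/m^{1/q}\to\infty. \tag{1}$$

In this range the rule succeeds even on domains where all $k$ neighbors of a typical positive observation are negative.

The two classical ways of making boosting consistent are an $\ell_1$ constraint [10] and early stopping [11,12]. Both fail here: condition (1) excludes $q=1$, and we give a domain on which all iterates of greedy UNN are inaccurate. The classical theorems do not apply because UNN builds its weak classifiers from the sample.

Section 2 gives definitions. Sections 3 and 4 prove that (1) is sufficient and necessary. Section 5 treats early stopping, and Section 6 concludes.

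## 2 Definitions

### 2.1 Estimation

As in [1], classes are handled one versus all, so we consider a single class. The sample $\mathcal S=\{(x_i,y_i):i\in[m]\}$ is drawn i.i.d. from a Borel distribution $\mathcal D$ on $\mathcal O\times\{-1,1\}$, where $\mathcal O$ is a separable metric space. Let $\mu$ be the law of an observation, $\mu_m$ its empirical version, and $\nu\doteq(\mu+\mu_m)/2$. The posterior is $p(x)\doteq\Pr[y=1\mid x]$. Parameters such as $k\le m$ are deterministic sequences indexed by $m$.

### 2.2 Losses, risks and links

The loss $\psi:\mathbb R\to(0,\infty)$ is strictly convex and differentiable, and tends to $0$ at $+\infty$. This covers the three losses tested in [1]: exponential, logistic and Matsushita's. The weight function $\omega\doteq-\psi'$ is positive and decreasing. The link of [1, Eq. (11)],

$$F(z)\doteq\frac{\omega(-z)}{\omega(z)+\omega(-z)},$$

is an increasing homeomorphism from $\mathbb R$ to $(0,1)$. For a score $h:\mathcal O\to\mathbb R$, put

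$$\varepsilon_{\mathcal S}(h)\doteq\frac1m\sum_i\psi(y_ih(x_i)),\qquad \varepsilon_{\mathcal D}(h)\doteq\mathbf E_{\mathcal D}\,\psi(yh(x)),\qquad \operatorname{err}(h)\doteq\int|F(h)-p|\,d\mu .$$

A rule is *consistent* if $\operatorname{err}\to0$ in probability, and *strongly consistent* if this holds almost surely. The excess classification error of $\operatorname{sign}h$ is at most $2\operatorname{err}(h)$.

### 2.3 Leveraged nearest neighbors

Order the examples by distance to $x$, breaking ties by index. The first $k$ form the *list* $\mathrm{NN}_k(x)$. A vector of votes $v\in\mathbb R^m$ defines

$$h_v(x)\doteq\sum_{j\in\mathrm{NN}_k(x)}v_j .$$

In the notation of [1], $v_j=\alpha_jy_j$. The risk $\varepsilon_{\mathcal S}$ evaluates this same function at the examples, so an example may belong to its own list.

Fix $q\in[1,\infty]$, its conjugate exponent $q'$, and tolerances $\tau\to0$. A *regularized rule of radius* $R\in(0,\infty]$ is any $\hat h=h_{\hat v}$ such that

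$$\|\hat v\|_q\le R,\qquad \varepsilon_{\mathcal S}(\hat h)\le\inf_{\|v\|_q\le R}\varepsilon_{\mathcal S}(h_v)+\tau. \tag{2}$$

This is a convex program. For $R=\infty$ it is the one that UNN addresses.

## 3 Norm constraints and the consistent estimation of posteriors

**Theorem 1.** *Suppose that (1) holds, and let $R=(\ln\kappa)/\kappa$ for large $m$. Then every regularized rule of radius $R$ is strongly consistent, for every distribution on every separable metric space.*

Throughout this section we assume (1), which forces $q>1$, and we write $B\doteq R\kappa=\ln\kappa$. Thus $B\to\infty$ and $R\to0$.

The difficulty is that the same examples define the lists, cast the votes and measure the risk. We separate these roles by deleting a random set of examples from the lists and measuring the risk on that set. Deletion arguments for $k$-NN are classical [13]. Averaging over held-out sets goes back to Hoeffding [15] and is applied to $k$-NN in [14]. We also use the union bound of sample compression [16].

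For $q<2$, we must hold out so many examples that their deletion can bring large votes into the lists. The first lemma lets us prevent this. It says that the observations whose lists narrowly miss a given example mostly draw their neighbors from a common pool of size $O(k)$.

Let $P_j(x)$ be the set of examples preceding $j$ in the order seen from $x$. For an integer $1\le w\le k$, let

$$A_j\doteq\{x:\ k\le|P_j(x)|<k+w\}.$$

**Lemma 1.** *Let $L\ge1$ be an integer, and let $m\ge8Lk$, $u\ge2L$ and $\eta>0$. With probability at least $1-m\,(w\sqrt{2/u}/\eta)^L$, for every $j$ there is a set $U_j\subseteq[m]$ with $|U_j|\le2Lk$ and*

$$\nu\{x\in A_j:\ |\mathrm{NN}_k(x)\setminus U_j|>u\}\le\eta .$$

*Proof.* Fix $j$. For points $z_1,z_2,\dots$ write $P_t=P_j(z_t)$ and $Q_t=P_1\cup\dots\cup P_t$, with $Q_0=\emptyset$. Call the sequence a *chain* if $z_t\in A_j$ and $|P_t\setminus Q_{t-1}|>u$ for each $t$.

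Suppose that no suitable $U_j$ exists. A chain of length $t<L$ has $|Q_t|\le2Lk$, and $\mathrm{NN}_k(z)\subseteq P_j(z)$ for $z\in A_j$. So the points that extend the chain have $\nu$-measure greater than $\eta$. Hence chains of length $L$ have $\nu^{\otimes L}$-measure at least $\eta^L$.

We now bound the expectation of this measure. We may break ties by i.i.d. uniform keys attached to the examples, since sorting by key recovers the original model. Draw $z_1,\dots,z_L$ from $\nu$. Each is either a fresh observation or an example with a uniformly chosen index. Condition on these choices, on all the $z_t$, and on the positions and keys of the chosen examples and of example $j$. This freezes at most $L+1$ examples, and the others remain i.i.d.

Condition further on $P_1,\dots,P_{t-1}$ and on $P_t\cap Q_{t-1}$, and suppose that $z_1,\dots,z_{t-1}$ is a chain. The number $N$ of unfrozen examples in $P_t\setminus Q_{t-1}$ is then binomial, with

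$$m'\ge m-2(L-1)k-L-1\ge4k$$

trials. For the chain to continue, $N$ must take one of at most $w$ prescribed values, all in $[u/2,2k]$. For such a value $r$, and whatever the success probability, Stirling's bounds give

$$\Pr[N=r]\le\sqrt{\frac{m'}{2\pi r(m'-r)}}\le\sqrt{2/u}.$$

The expected measure of the chains of length $L$ is therefore at most $(w\sqrt{2/u})^L$. Markov's inequality and a union bound over $j$ finish the proof. □

We next fix the number $n$ of held-out examples.

- If $q\ge2$, let $n=\lceil\sqrt\kappa\,m/k\rceil$.
- If $1<q<2$, let $n=\lceil k^{a/q}m/k\rceil$, where the constants $a,b$ satisfy

$$(q-1)(2-q)<a<b<\min\{q-1,\ 1/3\}. \tag{3}$$

Such constants exist because $2-q<1$ and $(q-1)(2-q)\le1/4$. In both cases $n=o(m)$. Moreover $n$ is eventually at least a fixed positive power of $m$, namely $m^{1/4}$ in the first case and $m^{a/q^2}$ in the second.

Let $I$ be a uniform $n$-subset of $[m]$, independent of $\mathcal S$. It contains on average $s\doteq kn/m$ members of any list. For $J\subseteq[m]$ with $|J|\le n$, let $h_v^{-J}$ be the score whose lists consist of the $k$ nearest examples outside $J$. One deletion replaces at most one member of each list, so

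$$|h_v^{-J}-h_v^{-J'}|\le2R\,|J\triangle J'|\qquad\text{when }\|v\|_q\le R. \tag{4}$$

The following quantity measures the effect of deleting $I$ when a set $U$ is protected from deletion:

$$\Lambda\doteq\sup_{\|v\|_q\le R}\ \min_{U\subseteq[m]}\left(\frac{|U|}m+\mathbf E_I\int\big|h_v^{-(I\setminus U)}-h_v\big|\,d\nu\right).$$

**Lemma 2.** *Almost surely, $\Lambda\to0$.*

*Proof.* If $q\ge2$, take $U=\emptyset$. On average $s$ members of each list are replaced, so $\Lambda\le2Rs=O(B/\sqrt\kappa)\to0$.

Now let $1<q<2$. Apply Lemma 1 with

$$w=\lceil k^{b/q}\rceil,\qquad u=k/w^q,\qquad \eta=w^{1-q}.$$

Then $s/w\to0$, $u\to\infty$ and $w/(\eta\sqrt u)=O(k^{(3b-1)/2})$. We have $b<1/3$, and $m\le k^q$ eventually. So a large constant $L$ makes the failure probability $O(m^{-2})$. By Borel–Cantelli, almost surely the sets $U_j$ exist for all large $m$.

Given $v$, call the votes in $V=\{j:|v_j|>1/w\}$ *large*. They satisfy

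$$|V|\le(Rw)^q,\qquad \sum_{j\in V}|v_j|\le R^qw^{q-1}. \tag{5}$$

Protect $U=V\cup\bigcup_{j\in V}U_j$. By (3),

$$|U|/m\le3Lk(Rw)^q/m=O\big(B^qk^{b-(q-1)}\big)\to0 .$$

The votes outside $V$ change the score by at most $2s/w$ on average.

An example $j\in V$ is never deleted, so it leaves no list. For $x$ drawn from $\nu$, it can enter the list of $x$ only in the following cases.

1. We have $x\in A_j$ and $|\mathrm{NN}_k(x)\setminus U_j|>u$. This has probability at most $\eta=w^{1-q}$.
2. The set $\mathrm{NN}_k(x)\setminus U_j$ has at most $u$ members and meets $I$. This has probability at most $un/m=s/w^q\le w^{1-q}$.
3. We have $|P_j(x)|\ge k+w$, and $I$ contains at least $w$ of the $k+w$ nearest examples. For large $m$, this has probability at most $\binom{2k}{w}(n/m)^w\le(2es/w)^w\le w^{1-q}$.

By (5), the large votes change the score by at most $3R^q$ on average. All these bounds tend to zero uniformly in $v$. □

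**Lemma 3.** *Let $f(y,z)\in[0,1]$ be $1$-Lipschitz in $z$. Almost surely,*

$$\sup_{\|v\|_q\le R}\Big|\mathbf E_{\mathcal D}f(y,h_v(x))-\frac1m\sum_if(y_i,h_v(x_i))\Big|\to0 .$$

*Proof.* Write $D_i(h)=\mathbf E_{\mathcal D}f(y,h(x))-f(y_i,h(x_i))$. For a fixed set $J$ with $|J|\le n$, let

$$\Delta_J\doteq\sup_{\|v\|_q\le R}\frac1n\sum_{i\in J}D_i(h_v^{-J})\in[-1,1].$$

Condition on the examples outside $J$. The functions $h_v^{-J}$ are then fixed, and the examples in $J$ are i.i.d. The symmetrization and contraction inequalities [17] give

$$\mathbf E\Delta_J\le\frac{2R}n\,\mathbf E\Big\|\sum_{i\in J}\xi_i\chi_i\Big\|_{q'} .$$

Here the $\xi_i$ are independent random signs, and $\chi_i\in\{0,1\}^m$ indicates the $k$ nearest neighbors of $x_i$ outside $J$. The counts $c_j=\sum_{i\in J}\chi_{ij}$ satisfy $c_j\le n$ and $\sum_jc_j\le nk$.

If $q\ge2$, comparison with the Euclidean norm bounds the expected norm by $m^{1/2-1/q}\sqrt{nk}$. Thus $\mathbf E\Delta_J\le2B/\sqrt s$.

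If $q<2$, Khintchine's inequality bounds it by $\sqrt{q'}\,\big(\sum_jc_j^{q'/2}\big)^{1/q'}\le\sqrt{q'n}\,k^{1/q'}$. Since $m/k\le k^{q-1}$, we obtain

$$\mathbf E\Delta_J\le2\sqrt{q'}\,B\,(m/k)^{1/q-1/2}s^{-1/2}=O\big(B\,k^{((q-1)(2-q)-a)/(2q)}\big).$$

In both cases the conditional mean is at most a deterministic $\rho_m\to0$. Each example of $J$ affects $\Delta_J$ by at most $1/n$, so the bounded differences inequality [17] gives

$$\mathbf E\,e^{\theta(\Delta_J-\rho_m)}\le e^{\theta^2/(8n)}\qquad(\theta>0).$$

Fix $\delta\in(0,1/2)$, and let $H(\delta)$ be its binary entropy in nats. Let $\Delta_I^*$ be the maximum of $\Delta_J$ over the sets $J\subseteq I$ with $|I\setminus J|\le\delta n$. There are at most $e^{nH(\delta)}$ such sets. By Jensen's inequality,

$$\mathbf E\exp\big(\theta(\mathbf E_I\Delta_I^*-\rho_m)\big)\le\exp\big(nH(\delta)+\theta^2/(8n)\big).$$

Taking $\theta=4n\sqrt{H(\delta)}$ shows that

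$$\mathbf E_I\Delta_I^*\le\rho_m+\sqrt{H(\delta)} \tag{6}$$

except with probability $e^{-nH(\delta)}$. These probabilities are summable in $m$, so almost surely (6) holds for all large $m$.

Now fix the sample and $v$, and let $U$ attain the minimum in the definition of $\Lambda$. We have

$$\frac1m\sum_iD_i(h_v)\le\frac{|U|}m+\mathbf E_I\frac1n\sum_{i\in I\setminus U}D_i(h_v).$$

Put $e_I=|h_v^{-(I\setminus U)}-h_v|$. Replacing $h_v$ by $h_v^{-(I\setminus U)}$ on the right costs at most

$$\mathbf E_I\int e_I\,d\mu+\frac1m\sum_i\mathbf E_I[\,e_I(x_i)\mid i\in I\,].$$

A uniform $n$-set conditioned to contain $i$ is obtained from an unconditioned one by at most one exchange. By (4), dropping the conditioning costs at most $4R$. Finally, Markov's inequality gives $\Pr_I[|I\cap U|>\delta n]\le\Lambda/\delta$. Together these bounds yield

$$\frac1m\sum_iD_i(h_v)\le2\Lambda+4R+\mathbf E_I\Delta_{I\setminus U}\le2\Lambda+4R+\frac{2\Lambda}\delta+\mathbf E_I\Delta_I^* .$$

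The last expression does not depend on $v$. Apply Lemma 2 and (6), and let $\delta\to0$ along a sequence. The same argument for $1-f$ bounds the opposite deviation. □

*Proof of Theorem 1.* The conditional risk $C_p(z)=p\psi(z)+(1-p)\psi(-z)$ has derivative

$$C_p'(z)=(\omega(z)+\omega(-z))\,(F(z)-p).$$

The first factor is at least $\omega(0)$, and $F$ is uniformly continuous. Hence for every $t>0$ there is $c(t)>0$ such that

$$|F(z)-p|\ge t\ \Longrightarrow\ C_p(z)-\inf C_p\ge c(t). \tag{7}$$

Let $\varepsilon^*=\int\inf C_{p(x)}\,d\mu$. Bounded continuous functions $g$ have risks arbitrarily close to $\varepsilon^*$: truncate $F^{-1}(p)$, and then approximate it in $L^1(\mu)$ within the same bounds.

Fix such a $g$, and let $v^g_j=g(x_j)/k$. Then $\|v^g\|_q\le\|g\|_\infty/\kappa\le R$ eventually. Almost surely, every set of positive mass in a countable base of $\mathcal O$ eventually contains more than $k$ examples. So the lists shrink to $x$ for every $x$ in the support of $\mu$, as in [18]. Consequently $h_{v^g}\to g$ boundedly and $\mu$-almost everywhere.

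Let $[z]_M$ denote truncation to $[-M,M]$, where $M\ge\|g\|_\infty$. Lemma 3 applies to a multiple of $\psi(y[z]_M)$. Since $\psi([z]_M)\le\psi(z)+\psi(M)$, we have almost surely

$$\begin{aligned}\varepsilon_{\mathcal D}([\hat h]_M)&\le\varepsilon_{\mathcal S}(\hat h)+\psi(M)+o(1)\\&\le\varepsilon_{\mathcal S}(h_{v^g})+\psi(M)+o(1)\\&=\varepsilon_{\mathcal D}(g)+\psi(M)+o(1).\end{aligned}$$

Truncation changes $F(\hat h)$ by at most $1-F(M)$. By (7),

$$\limsup_m\operatorname{err}(\hat h)\le t+\frac{\varepsilon_{\mathcal D}(g)-\varepsilon^*+\psi(M)}{c(t)}+1-F(M).$$

Let $M\to\infty$, then $\varepsilon_{\mathcal D}(g)\to\varepsilon^*$, then $t\to0$, each along a sequence. □

## 4 Leveraging too few nearest neighbors

Call a distribution *admissible* if $\mu$ has compact support in separable Hilbert space and the labels are noise-free.

**Theorem 2.** *Let $q\in[1,\infty]$.*

*(i) If (1) fails, then for every sequence of radii there is an admissible distribution on which no regularized rule with these radii is consistent.*

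*(ii) If $k/m\to0$ and $\liminf\kappa=0$, then one admissible distribution defeats all radii at once. Along a subsequence of sample sizes, with probability tending to one, every regularized rule of every radius has $\operatorname{err}\ge1/7$.*

Part (ii) also rules out choosing the radius by validation.

### 4.1 A hard domain

We adapt the tree measures of Preiss [5] (see also [6,7]) and add a segment.

Consider a rooted tree whose nodes of depth $r$ have $N_r$ children each. Take orthonormal vectors $e_\sigma$ indexed by the nodes, and one more, $e_*$. Place a node or infinite branch $\sigma$ at $\sum_{1\le t\le|\sigma|}2^{-t}e_{\sigma|t}$, where $\sigma|t$ is its ancestor of depth $t$. These points form a compact set. The distribution has three parts, each of mass $1/3$:

- the uniform distribution on the segment $\{te_*:10\le t\le11\}$, with label $+1$;
- the uniform distribution on the infinite branches, with label $+1$;
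- the nodes, with label $-1$. Those of depth $r\ge1$ share a mass $a_r$ equally, and the root takes the remainder.

Start with $N_0=2$ and $a_1=1/12$. Once $N_0,\dots,N_{r-1}$ and $a_1,\dots,a_r$ are fixed, let $2\pi_r$ be the mass of a node of depth $r$. Choose a large sample size $m_r$, and then set

$$N_r=rm_r^2,\qquad a_{r+1}=\min\{a_r/2,\ 1/(rm_r)\}.$$

Assume $k/m\to0$. If $m=m_r$ is large enough in terms of $\pi_r$ and $r$, the following event $G_r$ has probability at least $1-4/r$:

1. the segment holds at least $m/4$ examples, and each node of depth at most $r$ holds at least $\pi_rm\ge rk$;
2. no deeper node is sampled;
3. no two sampled branches pass through the same node of depth $r+1$.

The first item fails with probability at most $1/r$, by the law of large numbers. The other two fail with probabilities at most $2/r$ and $1/r$, by union bounds. We remain free to choose $m_r$ within any infinite set specified after $\pi_r$.

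For a node $\sigma$ of depth $r$, let $K_\sigma$ be the first $k$ examples located at $\sigma$, and let $j_\sigma$ be the last of them.

**Lemma 4.** *On $G_r$, the following hold for every node $\sigma$ of depth $r$.*

*(a) The examples at $\sigma$ have list $K_\sigma$. A sampled branch $x_i$ through $\sigma$ has list $\{i\}\cup(K_\sigma\setminus\{j_\sigma\})$. No other training list meets these lists.*

*(b) All but a fraction $1/r$ of the branches through $\sigma$ have list $K_\sigma$.*

*In particular, if $h_v(\sigma)\le0$ at all nodes of depth $r$, then $\operatorname{err}(h_v)\ge(1-1/r)/6$.*

*Proof.* Each sampled node, and the segment, holds enough examples to fill its own lists. Let $x$ be a branch through $\sigma$, and let $x'$ be an example that does not pass through $x|(r+1)$. By orthogonality,

$$\|x-x'\|^2=\|x-\sigma\|^2+\|x'-\sigma\|^2 .$$

Among such examples, those at $\sigma$ are therefore strictly the nearest. This proves (a). It also proves (b), because sampled branches pass through at most $m$ of the $N_r$ children of $\sigma$. On the branches in (b) we have $p=1$ and $h_v(x)=h_v(\sigma)$, which gives the last claim. □

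Thus the vote of $j_\sigma$ reaches only negative examples during training, although it reaches almost all the positive branches through $\sigma$ at test time. The lemma also shows that negative leveraging coefficients are indispensable, since any rule with all $\alpha_j\ge0$ has $h_v(\sigma)\le0$.

### 4.2 Proof of Theorem 2

*Large $k$.* Suppose that $k\ge\theta m$ infinitely often, for some $\theta\in(0,1]$. On the real line, put mass $\theta/4$ at each of $0$ and $1$, with opposite labels, and put the remaining mass at $10$. Along these $m$, the points $0$ and $1$ have the same list with probability tending to one. Every leveraged rule then has $\operatorname{err}\ge\theta/4$. From now on, assume $k/m\to0$.

*Large radii fail on the tree.* Put

$$\lambda_r=\frac{\pi_r(\psi(0)-\psi(1))}{2\psi(0)},$$

and take $m_r$ so large that $\tau<\lambda_r\psi(0)$. We claim that on $G_r$, every regularized rule of radius $R\ge1/\lambda_r$ satisfies

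$$\operatorname{err}(\hat h)\ge(1-1/r)/6. \tag{8}$$

Suppose that $\hat h(\sigma)>0$ at some node of depth $r$. Multiply $\hat v$ by $1-\lambda_r$, and then lower the vote of $j_\sigma$ by $1$. The new vector has norm at most $(1-\lambda_r)R+1\le R$.

By convexity, the first change raises the risk by at most $\lambda_r\psi(0)$. The second affects only the examples at $\sigma$. Again by convexity, it lowers the risk by at least $\pi_r(\psi(0)-\psi(1))=2\lambda_r\psi(0)$. This contradicts (2). Lemma 4 now gives (8).

*Small radii fail on the segment.* Condition on the segment holding a given number of examples, at least $m/4$. Let $b_j$ be the length of the part of the segment whose lists contain its $j$-th example from the left. This part lies within $2k$ consecutive spacings of the sample.

For $q>1$, each spacing has $L^{q'}$ norm $O(1/m)$, so $\mathbf E\|b\|_{q'}=O(m^{1/q'}k/m)=O(\kappa)$. For $q=1$, the Glivenko–Cantelli theorem gives $\mathbf E\|b\|_\infty\to0$. By Hölder's inequality,

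$$\mathbf E\sup_{\|v\|_q\le R}\int_{\text{segment}}|h_v|\,d\mu\le R\,\zeta_m, \tag{9}$$

where $\zeta_m=O(\kappa)$ if $q>1$, and $\zeta_m\to0$ if $q=1$.

*Part (i).* If the radii are unbounded, choose each $m_r$ so that $R\ge1/\lambda_r$, and apply (8). Suppose that they are eventually bounded. Since (1) fails, the right side of (9) is bounded along a subsequence. But $p=1$ on the segment, so consistency would require $\hat h\to+\infty$ in measure there.

*Part (ii).* Choose each $m_r$ so that $\zeta_{m_r}\le\lambda_r/r$. Radii $R\ge1/\lambda_r$ are covered by (8). By (9), the scores of all rules with smaller radii tend uniformly to zero in $L^1$ on the segment, in probability. Their error on the segment therefore tends to $1/6$. □

**Corollary 1.** *For $q\in[1,\infty]$, some sequence of radii makes the regularized rules consistent in all separable metric spaces if and only if (1) holds. In that case they can be made strongly consistent.*

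## 5 Boosting nearest neighbors with early stopping

We now remove the constraint and return to UNN. We take its weak index chooser to be approximately greedy, with a fixed parameter $\gamma\in(0,1]$.

> **Algorithm 1 (greedy UNN).** Start from $v=0$, and repeat:
>
> 1. Compute the edges $g_j=\sum_{i:\,j\in\mathrm{NN}_k(x_i)}y_i\,\omega(y_ih_v(x_i))$.
> 2. Choose $j$ with $|g_j|\ge\gamma\max_l|g_l|$.
> 3. Move $v_j$ a finite distance in the direction of $g_j$, without reversing the sign of $g_j$.

Step 3 includes the exact step of [1, Eq. (12)], any shrinkage of it, and any finite descent step when that equation has no root. Let $h_T$ be the score after $T$ rounds.

**Theorem 3.** *For every sequence $k=o(m)$ there is an admissible distribution such that, along a subsequence of sample sizes,*

$$\Pr\Big[\inf_{T\ge0}\operatorname{err}(h_T)\ge1/7\Big]\to1 .$$

When $k/m\not\to0$, every leveraged rule fails on the three-point domain of Section 4.2. So no sequence $k$ and no stopping rule make Algorithm 1 universally consistent.

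*Proof.* Use the domain of Section 4.1, and work on $G_r$ with $r\ge7$ and $r>4/\gamma$.

Until an example of the segment is chosen, the score vanishes there, and $\operatorname{err}\ge1/6$. If none is ever chosen, we are done. Otherwise, consider the first round at which one is chosen. This example lies in at most $2k$ training lists, and the examples owning these lists still have weight $\omega(0)$. By step 2, at this round

$$|g_l|\le2k\,\omega(0)/\gamma\qquad\text{for all }l. \tag{10}$$

Fix a node $\sigma$ of depth $r$. Let $W^-$ be the sum of the weights $\omega(y_ih_v(x_i))$ over the examples at $\sigma$. Let $W^+$ be the same sum over the sampled branches through $\sigma$. By Lemma 4(a), only three kinds of update affect these sums.

- The example $j_\sigma$ has edge $-W^-$. Updating it lowers $W^-$ and leaves $W^+$ unchanged.
- A sampled branch has a positive edge. Updating it lowers $W^+$ and leaves $W^-$ unchanged.
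- Any other member of $K_\sigma$ has edge $W^+-W^-$. Updating it lowers the larger sum and raises the smaller, and by step 3 they do not cross.

So $\max\{W^+,W^-\}$ never increases. If $k\ge2$, then (10) bounds both $W^-$ and $|W^+-W^-|$. It follows that

$$W^-\le4k\,\omega(0)/\gamma$$

from that round on. The same bound holds if $k=1$, because the third kind of update is then absent and $W^-$ itself never increases.

If $h_T(\sigma)\ge0$, each of the at least $rk$ examples at $\sigma$ has weight at least $\omega(0)$. This contradicts the bound on $W^-$, since $r>4/\gamma$. Hence $h_T(\sigma)<0$ at every node of depth $r$, at all later rounds. Lemma 4 gives $\operatorname{err}(h_T)\ge(1-1/r)/6\ge1/7$. □

## 6 Conclusion

In every separable metric space, the lists of $k$ nearest neighbors carry enough information to estimate posteriors, and minimizing the surrogate risk of UNN under a suitable constraint extracts it.

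The threshold (1) comes from two competing demands. Fitting a low-dimensional region takes votes of total $\ell_q$ norm at least of order $m^{1/q}/k$. In an infinite-dimensional region, a few votes of constant size can spoil the estimate on a set of constant mass while improving the training risk. An $\ell_q$ ball can allow the first and exclude the second exactly when $k\gg m^{1/q}$. Greedy boosting cannot, because it fits the harmful votes before it reaches the low-dimensional region.

Our negative results use the fact that an example may belong to its own list, and Theorem 3 also uses a greedy choice of index. We leave open the thresholds for a leave-one-out training risk, and the behavior of early stopping with randomly chosen indices.
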